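\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\jac}{\mathcal{J}}
\newcommand{\hjac}{\hat{\mathcal{J}}}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\hsig}{\hat{\sigma}}
\newcommand{\hS}{{\hat{S}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\Id}{Id}

\title{A descent proof of Jacobian convergence for Lasso-type models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a Lasso-type estimator by gradient descent requires the Jacobian of its coefficients with respect to the regularization parameters.
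Bertrand et al.\ (2020) compute it by differentiating coordinate descent, and establish linear convergence with an explicit rate.
Their proof imports an identification theorem, builds a vector autoregressive recursion and studies the spectra of its factors.
This work derives the result, with the same norm and the same constant, from one elementary fact used twice: an epoch of coordinate descent strictly decreases the objective unless it starts at a minimizer.
Applied to the given problem, this fact yields convergence of the coefficients.
Applied to the problem with \emph{zero observations and zero penalty}, it yields the rate of the Jacobian.
The proof is self-contained and treats the Lasso and the weighted Lasso together.
We also correct two points on which the original statement is false as printed: an exponent, and the claim that uniqueness alone ensures convergence.
\end{abstract}

\section{Introduction}

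The quality of a sparse regression estimator, such as the Lasso \citep{Tibshirani96} or the weighted Lasso \citep{Zou06}, depends on its regularization parameters.
When these are numerous, it is natural to tune them by gradient descent on a validation criterion.
One then needs the Jacobian of the regression coefficients with respect to the parameters.

\citet{Bertrand20} analyze two ways of obtaining this Jacobian from block coordinate descent (BCD).
\emph{Forward differentiation} updates it along with the coefficients.
\emph{Implicit forward differentiation} solves the regression problem first, then runs the Jacobian updates on the support.
Their main theoretical result, Proposition~2, states that both schemes converge, at a common linear rate once the support is identified.

We give a short proof of this result.
It rests on the observation that, after identification, each column of the Jacobian error is a sequence of BCD iterates for a problem with zero observations and zero penalty.
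The objective of that problem is half the square of the norm in which the rate is stated, so that descent and contraction are the same property.
The contributions are the following:
\begin{itemize}
  \item We obtain both the convergence of the coefficients (Proposition~\ref{prop:coef}) and the rate of the Jacobian (Proposition~\ref{prop:main}) from a \textbf{single descent lemma}. No convergence or identification theorem is quoted, and no eigenvalue is computed.
  \item We show that identification \textbf{cannot be dropped}. A two-feature example refutes convergence under uniqueness alone. For the weighted Lasso, and for the Lasso with almost any design, identification is necessary as well as sufficient, and it occurs at almost every parameter where the solution is unique (Proposition~\ref{prop:sharp}).
\end{itemize}
The closest idea we know of is that of \citet{Iutzeler24}, who view the derivative of stochastic gradient descent, in a smooth and strongly convex setting, as a perturbed run of the same method on a quadratic.
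The two ways in which we use descent are classical: the cluster point argument is that of \citet{Zangwill69}, and energy decrease is the standard route to convergence of the Gauss--Seidel method (see, e.g., \citealt{Ostrowski54}).
What we add is the reduction of the whole result to one such lemma.

\paragraph{Notation}
The design $X \in \R^{n \times p}$ has columns $x_1,\dots,x_p$, assumed non-zero since BCD divides by their norms.
The observations form the vector $y \in \R^n$.
For an index set $S$, $X_S$ collects the corresponding columns of $X$, while $\jac_S$ collects the corresponding \emph{rows} of a Jacobian $\jac \in \R^{p \times r}$.
Canonical basis vectors are written $e_j$, the entrywise product is $\odot$, and $\sign(0)=0$.
Soft-thresholding is $\ST(t,\tau) = \sign(t)(|t|-\tau)_+$.
For $G \succ 0$ we follow the convention of \citet{Bertrand20} and write $\norm{h}_{G^{-1}} = \norm{G^{1/2}h}$.
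When $h$ is a matrix, the norm on the right may be either the spectral or the Frobenius norm.

\section{Background}

\subsection{Problem setting}

After multiplication by $n$, both estimators minimize
\begin{equation}\label{eq:obj}
  F(\beta) = \frac12 \norm{y - X\beta}^2 + \sum_{j=1}^p \tau_j |\beta_j| \enspace,
\end{equation}
where the thresholds depend on a hyperparameter $\lambda \in \R^r$.
The Lasso has $r=1$ and $\tau_j = n e^{\lambda}$.
The weighted Lasso (wLasso) has $r=p$ and $\tau_j = n e^{\lambda_j}$.
We write $\dot\tau_j \in \R^{1 \times r}$ for the derivative of $\tau_j$ with respect to $\lambda$; it equals $\tau_j$ in the first case and $\tau_j e_j^\top$ in the second.
By convexity, $\beta$ minimizes $F$ if and only if
\begin{equation}\label{eq:kkt}
  x_j^\top (y - X\beta) \in \tau_j \, \partial |\cdot|(\beta_j) \quad \text{for all } j \enspace.
\end{equation}

Let $\hbeta$ be a minimizer, with signs $\hsig = \sign \hbeta$ and support $\hS = \{j_1 < \dots < j_{\hat s}\}$, and let $G = X_\hS^\top X_\hS$.
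When $G \succ 0$, the Jacobian $\hjac \in \R^{p \times r}$ of \citet[Prop.~1]{Bertrand20} is the unique matrix satisfying
\begin{equation}\label{eq:jac}
  \hjac_{\hS^c} = 0 \enspace, \qquad
  x_j^\top X \hjac = - \hsig_j \dot\tau_j \quad \text{for } j \in \hS \enspace.
\end{equation}
For the Lasso, this reads $\hjac_\hS = - n e^\lambda G^{-1} \hsig_\hS$.

\subsection{Differentiation of coordinate descent}

An epoch of BCD minimizes $F$ exactly in $\beta_j$, for $j = 1,\dots,p$ in turn:
\begin{equation}\label{eq:bcd}
  \beta_j \leftarrow \frac{\ST(z_j, \tau_j)}{\norm{x_j}^2} \enspace,
  \qquad z_j = \norm{x_j}^2 \beta_j + x_j^\top (y - X\beta) \enspace.
\end{equation}
This defines a continuous map $T$, and the iterates are $\beta^{(k+1)} = T(\beta^{(k)})$.
The two schemes share the row update
\begin{equation}\label{eq:diff}
  \jac_j \leftarrow |\sigma_j| \left( \jac_j - \frac{x_j^\top X \jac}{\norm{x_j}^2} \right) - \frac{\sigma_j \dot\tau_j}{\norm{x_j}^2} \enspace,
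\end{equation}
and differ in the choice of $\sigma_j$:
\begin{itemize}
  \item \textbf{Forward differentiation} \citep[Alg.~3]{Bertrand20} performs \eqref{eq:diff} right after \eqref{eq:bcd}, with $\sigma_j$ the sign of the new $\beta_j$. We allow any $\beta^{(0)}$ and $\jac^{(0)}$.
  \item \textbf{Implicit forward differentiation} \citep[Alg.~2]{Bertrand20} takes the output $\tilde\beta$ of a solver and fixes $\sigma = \sign \tilde\beta$. Starting from $\jac^{(0)} = 0$, it performs \eqref{eq:diff} cyclically over the support of $\tilde\beta$.
\end{itemize}
In both cases $\jac^{(k)}$ is the matrix obtained after $k$ epochs.
We say that BCD \emph{identifies the signs} at epoch $k_0 \geq 1$ if $\sign \beta^{(k)} = \hsig$ for all $k \geq k_0$.
This is what support identification means in the proofs of \citet{Bertrand20}.

\subsection{Earlier convergence proofs}

\citet{Bertrand20} follow the vector autoregressive (VAR) analysis of \citet{Massias20}.
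They write an epoch as an affine map, determine the eigenspaces of each factor of its linear part, and examine the case of equality in the norm of the product.
For identification they refer to \citet{Hale08}.
\citet{Bertrand22} extend the result to separable penalties under a non-degeneracy assumption.
They rely on the identification theorem of \citet{Klopfenstein20}, which is proved through partial smoothness.
For proximal gradient methods, \citet{Mehmood22} also use partial smoothness, whereas \citet{Bolte22} use conservative Jacobians and cover the Lasso under a qualification condition.
These later frameworks reach well beyond \eqref{eq:obj}, but their tools are not needed for it.

\section{Jacobian convergence by descent}

\subsection{Convergence of the coefficients}

We begin with three known facts; see \citet{Tibshirani13}, \citet{Tseng01} and \citet[Thm.~9]{Massias20} respectively.
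We reprove them, in a few lines each, so that no part of the argument is left to a reference.

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:coef}
Suppose that the Lasso or the wLasso has a unique solution $\hbeta$.
Then $G \succ 0$ and $\beta^{(k)} \to \hbeta$.
Moreover, BCD identifies the signs whenever $\hbeta$ is non-degenerate, that is,
\begin{equation}\label{eq:nd}
  |x_j^\top (y - X\hbeta)| < \tau_j \quad \text{for all } j \notin \hS \enspace.
\end{equation}
\end{proposition}
\end{mdframed}
The proof is in Appendix~\ref{app:coef}.
Since $\beta^{(k)} \to \hbeta$, the signs are eventually correct if and only if the support is.

\subsection{Convergence of the Jacobian}

We now state the main result.
Its constant is
\begin{equation*}
  C = \norm{A^{(j_{\hat s})} \cdots A^{(j_1)}}_2 \enspace,
  \qquad
  A^{(j)} = \Id_{\hat s} - \frac{G^{1/2} e_j e_j^\top G^{1/2}}{\norm{x_j}^2} \enspace,
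\end{equation*}
where the coordinates of $\R^{\hat s}$ are indexed by $\hS$, and $C = 0$ if $\hS$ is empty.

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}[{\citealt[Prop.~2]{Bertrand20}}, corrected]\label{prop:main}
Suppose that the Lasso or the wLasso has a unique solution. Then $C < 1$.
Let $(\jac^{(k)})$ be produced by either
\begin{itemize}
  \item[(a)] forward differentiation, the signs being identified at epoch $k_0$, or
  \item[(b)] implicit forward differentiation with $\sign \tilde\beta = \hsig$, in which case set $k_0 = 0$.
\end{itemize}
Then for all $k \geq k_0$ we have $\jac^{(k)}_{\hS^c} = 0$ and
\begin{equation}\label{eq:rate}
  \norm{\jac^{(k+1)}_\hS - \hjac_\hS}_{G^{-1}}
  \leq C \, \norm{\jac^{(k)}_\hS - \hjac_\hS}_{G^{-1}}
  \leq C^{k+1-k_0} \, \norm{\jac^{(k_0)}_\hS - \hjac_\hS}_{G^{-1}} \enspace.
\end{equation}
In particular $\jac^{(k)} \to \hjac$.
\end{proposition}
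\end{mdframed}
The proof is in Appendix~\ref{app:main}, and Table~\ref{tab:steps} compares it with the original one.
Non-degeneracy is not assumed.
When it holds, Proposition~\ref{prop:coef} shows that the condition in (a) is automatic, and that the condition in (b) is met after enough epochs of BCD.
With an exact solver, (b) always applies.

\begin{remark}
\emph{The two corrections.}
The printed statement has $C^k$ in place of $C$ in the one-step inequality.
This is a misprint, as the original proof gives $C$.
The printed statement also opens by asserting convergence to $\hjac$ under uniqueness alone, and requires identification only for the rate.
Section~\ref{sec:example} shows that both assertions are false.
The rest of the statement is unchanged.
\end{remark}

\begin{table}[t]
  \centering
  \caption{How each step of the proof is handled}
  \label{tab:steps}
  \begin{tabular}{lll}
    \toprule
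    Step & \citet{Bertrand20} & This work \\
    \midrule
    $\beta^{(k)} \to \hbeta$ & taken as known & Lemma~\ref{lem:descent} \\
    Identification & cited & limit in \eqref{eq:bcd} \\
    Jacobian recursion & VAR with accumulated offsets & BCD with $y=0$, $\tau=0$ \\
    $C<1$ & two spectral lemmas & Lemma~\ref{lem:descent} again \\
    wLasso & second VAR derivation & same proof \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Sharpness}

This section justifies the corrections. It plays no role in the proof of Proposition~\ref{prop:main}.

\subsection{An example with two features}\label{sec:example}

Consider a Lasso with $n=p=2$, threshold $\tau = n e^\lambda \in (0,1]$, and
\begin{equation*}
  X^\top X = \begin{pmatrix} 1 & 1/2 \\ 1/2 & 1 \end{pmatrix} \enspace,
  \qquad
  X^\top y = \begin{pmatrix} 3/2 \\ 2 \end{pmatrix} \enspace.
\end{equation*}
The design is invertible, so the solution is unique, and by \eqref{eq:kkt} it is $\hbeta = \frac13 (2 - 2\tau, \, 5 - 2\tau)^\top$.
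An epoch consists of $\beta_1 \leftarrow \ST(3/2 - \beta_2/2, \tau)$ and $\beta_2 \leftarrow \ST(2 - \beta_1/2, \tau)$.
Starting from $\beta^{(0)} = 0$ and $\jac^{(0)} = 0$, induction shows that for every $k \geq 1$ both coefficients are positive and
\begin{equation*}
  \beta^{(k)} = \hbeta + \frac{\hbeta_2}{4^k} \begin{pmatrix} 2 \\ -1 \end{pmatrix} \enspace,
  \qquad
  \jac^{(k)} = - \frac{2\tau}{3} \left[ \begin{pmatrix} 1 \\ 1 \end{pmatrix} + \frac{1}{4^k} \begin{pmatrix} 2 \\ -1 \end{pmatrix} \right] \enspace.
\end{equation*}
Implicit forward differentiation produces the same Jacobians when $\tilde\beta$ is any of these iterates.

(\textit{The exponent}).
For $\tau < 1$ the signs are identified at the first epoch and $\hjac = -\frac{2\tau}{3}(1,1)^\top$.
From then on the error is non-zero and is divided by exactly $4$ at each epoch.
A one-step factor $C^k$ with $C<1$ is therefore impossible.

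(\textit{Uniqueness alone}).
For $\tau = 1$ we have $\hbeta = (0,1)^\top$ and $\hjac = (0,-1)^\top$, yet $\jac^{(k)} \to -\frac23 (1,1)^\top$.
The path $\lambda \mapsto \hbeta$ has a kink here: $\hjac$ is its right derivative, and the iterates converge to its left derivative.
That identification can fail for a degenerate Lasso is known; see \citet[Sec.~3.4]{Poon18}.

\subsection{Necessity of identification}

The example is an instance of a general obstruction, which is present as soon as
\begin{equation}\label{eq:trans}
  x_j^\top X \hjac \neq \pm \dot\tau_j \quad \text{for all } j \notin \hS \enspace.
\end{equation}

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:sharp}
Restrict attention to the values of $\lambda$ at which the solution is unique.
\begin{itemize}
  \item[(i)] Condition \eqref{eq:trans} always holds for the wLasso. For the Lasso it holds for all $y$ and $\lambda$, unless $X$ belongs to a set of Lebesgue measure zero.
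  \item[(ii)] Under \eqref{eq:trans}, forward differentiation converges to $\hjac$ if and only if BCD identifies the signs.
  \item[(iii)] For fixed $X$ and $y$, the values of $\lambda$ that satisfy \eqref{eq:trans} but not \eqref{eq:nd} form a set of measure zero, which is finite for the Lasso.
\end{itemize}
\end{proposition}
\end{mdframed}
The proof is in Appendix~\ref{app:sharp}.
For a Lasso violating both \eqref{eq:nd} and \eqref{eq:trans}, identification remains sufficient, and we make no claim when it fails.

\section*{Conclusion}

Once the signs are fixed, the error made by differentiating coordinate descent evolves by coordinate descent.
The descent property behind the convergence of the solver therefore also makes its Jacobian converge linearly, with the constant found by \citet{Bertrand20}.
The argument works column by column, so it is the same for one hyperparameter as for $p$ of them.

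\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:coef}}\label{app:coef}

The following lemma is the only one we need. Note that it allows zero thresholds.

\begin{lemma}\label{lem:descent}
For any design with non-zero columns, any $y$ and any $\tau_1,\dots,\tau_p \geq 0$, we have $F(T(\beta)) \leq F(\beta)$.
The inequality is strict unless $\beta$ minimizes $F$.
\end{lemma}

\begin{proof}
The function $F$ is strictly convex in each single coordinate, so each update \eqref{eq:bcd} either leaves the point unchanged or strictly decreases $F$.
If no update of the epoch moves the point, then $\beta$ is optimal in each coordinate.
This is condition \eqref{eq:kkt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
(\textit{Invertibility}).
Let $h$ be supported in $\hS$, with $Xh = 0$.
The function $t \mapsto F(\hbeta + th)$ is affine near $0$ and minimal at $0$, hence constant near $0$.
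Uniqueness forces $h=0$, so $G \succ 0$.

(\textit{Convergence}).
By Lemma~\ref{lem:descent}, $F(\beta^{(k)})$ decreases to a limit $\ell$.
The iterates are thus bounded, because all $\tau_j$ are positive.
If $b$ is a cluster point, continuity of $F$ and $T$ gives $F(b) = \ell = F(T(b))$, so $b = \hbeta$ by the lemma.
Hence $\beta^{(k)} \to \hbeta$.

(\textit{Identification}).
For $j \in \hS$, convergence gives $\sign \beta_j^{(k)} = \hsig_j$ for large $k$.
For $j \notin \hS$, the quantity $z_j$ in \eqref{eq:bcd} is computed from entries of two consecutive iterates, so it tends to $x_j^\top (y - X\hbeta)$.
Under \eqref{eq:nd} we eventually have $|z_j| < \tau_j$, and then the update returns $0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
In both cases $\jac^{(k)}_{\hS^c} = 0$ for $k \geq k_0$: in case (a) these rows are set to zero by \eqref{eq:diff}, and in case (b) they are never modified.
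If $\hS$ is empty there is nothing more to prove.

(\textit{The error follows BCD}).
After epoch $k_0$, every update uses $\sigma_j = \hsig_j$.
For $j \in \hS$, substitute $-\hsig_j \dot\tau_j = x_j^\top X \hjac$ in \eqref{eq:diff}.
The error $H = \jac_\hS - \hjac_\hS$ is then updated by
\begin{equation}\label{eq:error}
  H_j \leftarrow H_j - \frac{x_j^\top X_\hS H}{\norm{x_j}^2} \enspace.
\end{equation}
On each column $h$ of $H$, this is the update \eqref{eq:bcd} for the design $X_\hS$, with $y = 0$ and $\tau = 0$.
The objective of that problem is $\frac12 \norm{X_\hS h}^2 = \frac12 \norm{G^{1/2} h}^2$, and its only minimizer is $0$ since $G \succ 0$.

(\textit{Descent is contraction}).
Update \eqref{eq:error} reads $h \leftarrow h - e_j e_j^\top G h / \norm{x_j}^2$, so it multiplies $u = G^{1/2} h$ by $A^{(j)}$.
An epoch therefore multiplies $u$ by $A = A^{(j_{\hat s})} \cdots A^{(j_1)}$.
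Lemma~\ref{lem:descent}, applied to this problem from an arbitrary starting point, says that
\begin{equation*}
  \norm{Au} < \norm{u} \quad \text{for all } u \neq 0 \enspace.
\end{equation*}
As the spectral norm is attained, $C = \norm{A}_2 < 1$.
Taking norms in $G^{1/2} H^{(k+1)} = A \, G^{1/2} H^{(k)}$ gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
\emph{The ISTA case.}
The appendix of \citet{Bertrand20} also treats ISTA with step $1/L$, where $L = \norm{X}_2^2$.
The same proof applies.
An ISTA step from $\beta$ is the unique minimizer of
\[
  b \mapsto F(b) + \tfrac{L}{2} \norm{b-\beta}^2 - \tfrac12 \norm{X(b-\beta)}^2 \enspace,
\]
a function that lies above $F$ and agrees with it at $\beta$.
The step thus either decreases $F$ strictly or fixes $\beta$, and in the latter case \eqref{eq:kkt} holds.
This gives Lemma~\ref{lem:descent}, and Proposition~\ref{prop:coef} follows with $L$ in place of $\norm{x_j}^2$ in $z_j$.
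After identification the error follows ISTA with zero data, $H \leftarrow (\Id_{\hat s} - G/L) H$.
We recover their Euclidean rate $1 - \nu/L$, where $\nu > 0$ is the smallest eigenvalue of $G$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
(i) Let $j \notin \hS$.
For the wLasso, the $j$-th column of $\hjac$ vanishes by \eqref{eq:jac}, whereas the $j$-th entry of $\dot\tau_j$ is $\tau_j > 0$.
For the Lasso, \eqref{eq:trans} reads $x_j^\top w \neq \pm 1$, with $w = X_\hS G^{-1} \hsig_\hS$ (and $w=0$ if $\hS$ is empty).
For each of the finitely many choices of $(\hsig, j)$, the vector $w$ does not involve $x_j$.
By Fubini's theorem, the designs with $G \succ 0$ and $x_j^\top w = \pm 1$ form a null set.

(ii) Sufficiency is Proposition~\ref{prop:main}.
Conversely, suppose that $\jac^{(k)} \to \hjac$ and that the signs are not identified.
Since $\beta^{(k)} \to \hbeta$, there are $j \notin \hS$ and $\epsilon \in \{-1,1\}$ such that $\sign \beta_j^{(k)} = \epsilon$ for infinitely many $k$.
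Right after each such update of row $j$, \eqref{eq:diff} gives $x_j^\top X \jac = -\epsilon \dot\tau_j$.
Each row of this intermediate matrix $\jac$ is the corresponding row of $\jac^{(k-1)}$ or $\jac^{(k)}$.
Passing to the limit gives $x_j^\top X \hjac = -\epsilon \dot\tau_j$, which contradicts \eqref{eq:trans}.

(iii) By \eqref{eq:kkt}, $\hbeta_\hS = G^{-1} (X_\hS^\top y - \tau_\hS \odot \hsig_\hS)$.
If \eqref{eq:nd} fails, there are thus $j \notin \hS$ and $\epsilon \in \{-1,1\}$ such that
\begin{equation*}
  x_j^\top \big( y - X_\hS G^{-1} X_\hS^\top y \big) + x_j^\top X_\hS G^{-1} (\tau_\hS \odot \hsig_\hS) = \epsilon \tau_j \enspace.
\end{equation*}
Fix one of the finitely many choices of $(\hsig, j, \epsilon)$.
For the wLasso, this equation determines $\lambda_j$ from the other parameters, so its solutions form a null set.
For the Lasso, it is affine in the common threshold $n e^\lambda$, with coefficient $x_j^\top w - \epsilon$.
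This coefficient is non-zero by \eqref{eq:trans}, so there is at most one solution.
\end{proof}

\end{document}
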